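\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\Dc}{\overline{\mathbb{D}}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\title{Water-Filling over an Equilibrium Measure Gives the Capacity of AGN Channels Driven by Unstable AR(1) Noise in the Limit of Small Band-Limited Pole Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the additive Gaussian noise (AGN) channel $Y_t=X_t+V_t$ with average power $\kappa>0$ and unstable noise $V_t=(c+\delta_t)V_{t-1}+W_t$, where $|c|>1$ and $W_t$ is IID $N(0,1)$. Neither terminal knows the drift $\delta$. It is bounded by $\varepsilon$, and its spectrum lies in a symmetric finite union of arcs $E$, properly contained in the unit circle $\T$. We prove that, as $\varepsilon\to0$, the compound capacities with and without feedback converge to the same limit. The limit is given by water-filling, with Lebesgue measure replaced by the part on $\T$ of the equilibrium measure of the plane set $\T\cup cE$. For every $\varepsilon>0$ it bounds the achievable rates of all feedback codes, linear or not. The limit has the following properties.\\
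1) It is strictly below the non-feedback capacity of the channel without drift.\\
2) Its pre-log is $1-\log\cp(\T\cup cE)/\log|c|\in(0,1)$, where $\cp$ denotes logarithmic capacity.\\
3) As $|c|\to\infty$ it tends to $-\log\cp(E)$ for every $\kappa$, whereas the capacity without drift tends to infinity.\\
The same water-filling formula is exactly the capacity, with and without feedback, for a class of Gaussian noises with known covariance whose unstable modes fill finitely many arcs.
\end{abstract}

\section{Introduction, Motivation, and Main Results of the Paper}

Feedback coding for autoregressive Gaussian noise goes back to Butman \cite{butman}. Cover and Pombra \cite{cp} gave a multi-letter expression for the capacity under arbitrary Gaussian noise, and computable expressions are now available for stationary noise and for finite-dimensional state space noise \cite{kim,skh,fs}. Charalambous, Kourtellaris and Loyka \cite{ckl} studied the \emph{unstable} noise $V_t=cV_{t-1}+W_t$, $|c|>1$. For unit variance $W_t$ and power above a threshold they obtained the rate
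\begin{equation}
\log|c|+\frac12\log\Big(\kappa+\frac1{c^2-1}\Big),\label{eq:ckl}
\end{equation}
which is unbounded in $|c|$. This rate is derived for a decoder that knows the pole exactly and uses it to cancel a noise of size $|c|^t$. The finite block formulation of \cite{ckl} allows a time-varying pole $c_t$, but again a known one. Two questions arise.
\begin{description}
\item[(Q1):] What is the capacity if the pole fluctuates slightly, in a way that the terminals do not know?
\item[(Q2):] Does the gain from instability survive such fluctuations, and does feedback help?
\end{description}
We answer both questions for band-limited fluctuations, in the limit of small amplitude. Logarithms are natural throughout.

\subsection{The Main Problems}

Let $m$ be normalized arc length on $\T$. Let $E\neq\T$ be a nonempty finite union of disjoint closed arcs of $\T$ of positive length, symmetric about the real axis. The basic example is the low-pass band
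\[
E_\beta=\{e^{i\omega}:|\omega|\le\beta\},\qquad0<\beta<\pi .
\]
A bounded sequence $(\delta_t)_{t\in\mathbb Z}$ has \emph{spectrum in $E$} if $\sum_tx_t\delta_t=0$ whenever $\sum_tx_tz^t$ is a smooth function on $\T$ that vanishes near $E$. Let $\mathcal D(E,\varepsilon)$ be the set of real sequences with spectrum in $E$ and $\sup_t|\delta_t|\le\varepsilon$.

{\it The channel with a drifting pole.} For $t=1,\dots,n$,
\begin{equation}
Y_t=X_t+V_t,\qquad V_t=(c+\delta_t)V_{t-1}+W_t,\qquad V_0=v_0,\qquad\delta\in\mathcal D(E,\varepsilon).\label{eq:drift}
\end{equation}
Here $c$ is real, $|c|>1$, and the $W_t$ are IID $N(0,1)$. The terminals know $(c,v_0,E,\varepsilon)$ but not $\delta$.

\begin{definition}[Feedback and non-feedback codes]
A feedback code has a message $M$, uniform on a finite set $\mathcal M_n$ and independent of the noise, inputs $X_t=e_t(M,Y^{t-1})$, and a decoder that is a function of $Y^n$. It must satisfy $\Ex\sum_tX_t^2\le n\kappa$ for every $\delta\in\mathcal D(E,\varepsilon)$. In a non-feedback code $X_t=e_t(M)$. A rate $R$ is achievable if, for some sequence of codes, $\liminf n^{-1}\log|\mathcal M_n|\ge R$ and the supremum over $\delta$ of the average error probability tends to zero. The suprema of achievable rates are denoted by $C^{fb}_\varepsilon(\kappa)$ and $C^{nfb}_\varepsilon(\kappa)$.
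\end{definition}

To first order in $\delta$, the sequence $Y_t-cY_{t-1}$ contains an interference proportional to $c^t\delta_t$. This is a superposition of exponentials $z^t$ with $z\in cE$, which suggests a second model.

{\it The channel with a continuum of unstable modes.} Let $K\subset\{|z|>1\}$ be a nonempty finite union of disjoint smooth compact Jordan arcs, symmetric about the real axis. Let $\mu$ be a positive multiple of arc length on $K$. Let $f$ be an even positive Lipschitz function on $\T$. Let $H$ be a real polynomial without zeros on $\T$, acting as a causal filter. For $t=0,\dots,n-1$,
\begin{equation}
Y_t=(HX)_t+V_t,\qquad\Ex V_sV_t=\int_\T z^{s-t}f\,dm+\int_Kz^s\bar z^{\,t}\,d\mu,\label{eq:gauss}
\end{equation}
where $V$ is zero mean Gaussian and $X_t=0$ for $t<0$. The law of this noise is known to both terminals.

\begin{problem}
(a) Determine the limits of $C^{fb}_\varepsilon(\kappa)$ and $C^{nfb}_\varepsilon(\kappa)$ as $\varepsilon\to0$.\\
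(b) Determine the feedback and non-feedback capacities of (\ref{eq:gauss}).
\end{problem}

\subsection{Methodology of the Paper}

{\it Step 1.} We view the noise covariance as a Gram matrix of polynomials and prove a Szeg\H o-type theorem for it. The theorem tolerates arbitrary small fluctuations of the growth rate of the noise.

{\it Step 2.} We locate, in time and frequency, the dimensions that the decoder can clear of the exponentially large interference.

{\it Step 3.} We prove a converse for (\ref{eq:gauss}) with feedback. We transfer it to (\ref{eq:drift}) by choosing a random drift and passing to the ratios $Y_t/Y_{t-1}$.

{\it Step 4.} We construct a non-feedback code on the dimensions found in Step 2.

Steps 1 and 2 are in Section~\ref{sec:pre}, with proofs in the Appendix. Steps 3 and 4 are in Section~\ref{sec:cap}. Section~\ref{sec:lit} compares the results with earlier work.

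\subsection{Summary of the Main Results and Discussion}

Let $\nu$ be the equilibrium measure of $\T\cup K$, that is, the probability measure on this set that maximizes $\iint\log|z-w|\,d\nu\,d\nu$. On $\T$ it has the form $\rho\,dm$, with $\rho$ smooth and $0<\rho<1$. For $\kappa>0$ define
\begin{equation}
C(\kappa)\triangleq\max\Big\{\frac12\int_\T\log\Big(1+\frac{|H|^2S}{f}\Big)\rho\,dm\ :\ S\ge0,\ \int_\T S\rho\,dm\le\kappa\Big\}.\label{eq:C}
\end{equation}
This function is continuous and strictly increasing. The maximizer and the corresponding output density are
\begin{equation}
S=\big(\theta-f/|H|^2\big)^+,\qquad f_1\triangleq f+|H|^2S=\max\{f,\theta|H|^2\},\label{eq:wf}
\end{equation}
where the water level $\theta$ is fixed by $\int S\rho\,dm=\kappa$.

(R1) {\it Drifting pole.} Take $K=cE$, $H(z)=1-cz$ and $f=1$. Then $C^{fb}_\varepsilon(\kappa)\le C(\kappa)$ for every $\varepsilon>0$, and $C^{nfb}_\varepsilon(\kappa)\to C(\kappa)$ as $\varepsilon\to0$. Hence the gain from feedback vanishes in this limit.

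(R2) {\it Continuum of unstable modes.} The feedback and non-feedback capacities of (\ref{eq:gauss}) both equal $C(\kappa)$.

(R3) {\it Meaning of $\rho$.} The decoder can use the frequency $\omega$ during the first $n\rho(e^{i\omega})$ instants of the block. The later samples serve to estimate the interference.

(R4) {\it Cost of a small drift.} In case (R1), $C(\kappa)=\frac d2\log\kappa+O(1)$ as $\kappa\to\infty$, with $0<d<1$. For the band $E_\beta$,
\[
1-d\sim\frac{\log|c|}{\log(1/\beta)}\quad\text{as }\beta\to0,\qquad\qquad\lim_{|c|\to\infty}C(\kappa)=-\log\sin\frac\beta2\quad\text{for every }\kappa>0 .
\]
Thus a drift of any positive amplitude and bandwidth removes the unbounded growth in (\ref{eq:ckl}).

\section{Asymptotic Characterization of the Noise Covariance}\label{sec:pre}

\subsection{Some Preliminary Facts on Logarithmic Potentials}

Let $F\subset\mathbb C$ be a finite union of disjoint closed discs and Jordan arcs, so that its complement is connected. We use three classical facts. The first two are in \cite{ransford,st}, and the third follows from the Walsh--Lebesgue theorem \cite{gamelin}.

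{\bf Fact 1.} The equilibrium measure $\nu$ of $F$ is unique and is carried by $\partial F$. The Green function
\[
g(a)=\int\log|a-z|\,d\nu(z)-\log\cp F
\]
is continuous on $\mathbb C$, zero on $F$, and positive and harmonic off $F$. Along a decreasing family of compact sets the logarithmic capacities converge to that of the intersection. If the latter is positive, the equilibrium measures also converge weakly.

{\bf Fact 2.} Let $\|p\|_F=\max_F|p|$. A polynomial $p=\sum_{t\le n}p_tz^t$ satisfies $|p(a)|\le\|p\|_Fe^{ng(a)}$. Maximizing over nonzero $p$ of degree at most $n$,
\[
\frac1n\log\max_p\frac{|p(a)|}{\|p\|_F}\to g(a),\qquad\frac1n\log\max_p\frac{|p_n|}{\|p\|_F}\to-\log\cp F .
\]

{\bf Fact 3.} A probability measure on $\partial F$ is determined by its moments $\int z^k$, $k\ge1$.

From now on $F=\Dc\cup K$, where $\Dc$ is the closed unit disc. Thus $\partial F=\T\cup K$.

\begin{lemma}\label{lem:pot}
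(a) On $\T$ we have $d\nu=\rho\,dm$, where $\rho$ is the outer radial derivative of $g$. It is smooth and even, and $0<\rho<1$.\\
(b) Uniformly over polynomials of degree at most $n$, $\|p\|_F\le e^{o(n)}\|p\|_{L^2(m+\mu)}$.\\
(c) There are numbers $\Lambda_n\ge1$ with $\log\Lambda_n=o(n)$ such that, for all $\delta\in\mathcal D(E,1)$ and all $p$ of degree less than $n$,
\[
\Big|\sum_tp_t\delta_t\Big|^2\le\Lambda_n^2\int_E|p|^2dm .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:pot}.\end{proof}

\subsection{A Szeg\H o-Type Theorem with Fluctuating Growth Rate}

Matrices are indexed by $0,\dots,n-1$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\hs{\cdot}$ for the Hilbert--Schmidt norm. Put
\[
T(v)=\Big[\int_\T z^{s-t}v\,dm\Big],\qquad G=\Big[\int_Kz^s\bar z^{\,t}d\mu\Big].
\]
A real sequence $\Delta=(\Delta_t)_{t\in\mathbb Z}$, depending on $n$, is called \emph{admissible} if $\Delta_0=o(n)$ and the numbers $\epsilon_n\triangleq\sup_t|\Delta_{t+1}-\Delta_t|$ are at most $1$ and tend to zero. With $e^\Delta=\mathrm{diag}(e^{\Delta_t})$, define
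\[
\Sigma(f,\Delta)=T(f)+e^\Delta Ge^\Delta .
\]
Embed the complex polynomials in $L^2(f\,dm+d\mu)$ by
\[
Jp=\sum_te^{-\Delta_t}p_tz^t\ \text{ on }\T,\qquad Jp=p\ \text{ on }K .
\]
Then $\Sigma(f,\Delta)$ is the Gram matrix of the vectors $J(e^{\Delta_t}z^t)$, $0\le t<n$. Let $\Pi_k$ be the orthogonal projection onto $\{Jp:\deg p<k\}$. A function $\varphi$ on $\T\cup K$ acts by multiplication, and $[\varphi]$ denotes its compression to the range of $\Pi_n$.

\begin{theorem}\label{thm:sz}
Let $\Delta$ be admissible and let $\varphi$ be real and Lipschitz on $\T\cup K$.\\
(a) $\hs{\varphi\Pi_k-\Pi_k\varphi}=O(1+\epsilon_n\sqrt k)$, uniformly in $k$ and $n$.\\
(b) $n^{-1}\tr u([\varphi])\to\int u(\varphi)\,d\nu$ for every $u$ continuous on $[\min\varphi,\max\varphi]$. In particular, for Lipschitz $v$ and even positive Lipschitz $f_1$ on $\T$,
\begin{equation}
\frac1n\tr\big(\Sigma(f,\Delta)^{-1}T(v)\big)\to\int\frac vf\,\rho\,dm,\qquad
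\frac1n\log\frac{\det\Sigma(f_1,\Delta)}{\det\Sigma(f,\Delta)}\to\int\Big(\log\frac{f_1}f\Big)\rho\,dm.\label{eq:sz}
\end{equation}
(c) $n^{-2}\log\det\Sigma(f,\Delta)\to\log\cp F$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sz}.\end{proof}

\subsection{Location of the Interference-Free Dimensions}

The matrix
\[
P^\Delta\triangleq(I+e^\Delta Ge^\Delta)^{-1}
\]
suppresses an interference with covariance $e^\Delta Ge^\Delta$. The encoder must concentrate its power where $P^\Delta$ is close to the identity, without knowing $\Delta$. The next theorem shows that this is possible, even though $e^\Delta$ may be far from any multiple of $I$.

\begin{theorem}\label{thm:tf}
Let $\Delta$ be admissible.\\
(a) For every integer $k$ and continuous $\phi$ on $[0,1]$,
\[
\frac1n\sum_t\phi(t/n)P^\Delta_{t,t+k}\to\int_\T\Big(\int_0^{\rho(z)}\phi(\tau)\,d\tau\Big)z^{-k}\,dm(z).
\]
(b) $\hs{P^\Delta-P^0}=o(\sqrt n)$.\\
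(c) $\tr(P^0-(P^0)^2)=O(1)$, and $\hs{P^0T(v)-T(v)P^0}=o(\sqrt n)$ for every continuous $v$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tf}.\end{proof}

\begin{remark}\label{rem:unif}
Part (b) has a uniform version. For each $\eta>0$ there is $\epsilon>0$ such that, for all large $n$, $\hs{P^\Delta-P^0}\le\eta\sqrt n$ whenever $|\Delta_0|\le\epsilon n$ and $\sup_t|\Delta_{t+1}-\Delta_t|\le\epsilon$. Otherwise a sequence of counterexamples with $\epsilon\to0$ and $n\to\infty$ would contradict (b).
\end{remark}

\section{New Formulas of Capacity of AGN Channels Driven by Unstable Noise}\label{sec:cap}

\begin{theorem}[Drifting pole]\label{thm:main}
Consider the channel (\ref{eq:drift}). Let $C(\kappa)$ be given by (\ref{eq:C}) with $K=cE$, $H(z)=1-cz$ and $f=1$. For every $v_0$, $\kappa>0$ and $\varepsilon>0$,
\[
C^{nfb}_\varepsilon(\kappa)\le C^{fb}_\varepsilon(\kappa)\le C(\kappa).
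\]
Moreover, $\lim_{\varepsilon\to0}C^{nfb}_\varepsilon(\kappa)=\lim_{\varepsilon\to0}C^{fb}_\varepsilon(\kappa)=C(\kappa)$.
\end{theorem}

\begin{theorem}[Continuum of unstable modes]\label{thm:gauss}
For every $\kappa>0$, the feedback and non-feedback capacities of the channel (\ref{eq:gauss}) both equal $C(\kappa)$.
\end{theorem}

The two theorems are proved together. For (\ref{eq:drift}) we take $\mu$ to be the image of $m|_E$ under $z\mapsto cz$, so that
\begin{equation}
G_{jk}=c^{j+k}\int_Ez^{j-k}dm.\label{eq:G}
\end{equation}
We set $n_1=\lceil n^{1/3}\rceil$ and $n'=n-n_1$, and index the times $t>n_1$ by $j=t-n_1-1$. The results of Section~\ref{sec:pre} are then used with $n'$ in place of $n$. The event
\[
\mathcal E_n=\Big\{\sum_{t\le n}W_t^2\le2n,\ \ |V_{n_1}|\ge n^{10}\Big\}
\]
has probability tending to one, uniformly over drifts bounded by $(|c|-1)/2$. Indeed, $V_{n_1}$ is Gaussian with standard deviation at least $((|c|+1)/2)^{n_1-1}$. On $\mathcal E_n$, for large $n$, the recursion gives
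\begin{equation}
|V_t|\le e^{O(n^{1/3})}\ \ (t\le n_1),\qquad|V_t|\ge n^{10}\ \ (n_1\le t\le n).\label{eq:size}
\end{equation}

\subsection{Converse Coding Theorem}

We write $o_P(a_n)$ for a random quantity whose ratio to $a_n$ tends to zero in probability.

\begin{lemma}\label{lem:conv}
Let $\log\sigma_n=o(n)$ and let $f_1$ be as in (\ref{eq:wf}). Let $\gamma_0$ and $\gamma_1$ be the zero mean Gaussian densities with covariances
\[
\Sigma_0=T(f)+\sigma_n^2G,\qquad\Sigma_1=T(f_1)+\sigma_n^2G .
\]
Let $V\sim\gamma_0$ be independent of $M$. For each integer $t<n$ let $X_t$ be a function of $(M,V_0,\dots,V_{t-1})$, and suppose that $\sum_tX_t^2\le n\kappa+o(n)$ surely. Put $\xi=((HX)_t)_{0\le t<n}$. If $\|\xi'-\xi\|=o_P(\sqrt n)$, then
\[
\log\frac{\gamma_0(V)}{\gamma_1(V+\xi')}\le nC(\kappa)+o_P(n).
\]
\end{lemma}

\begin{proof}
We have $\|\Sigma_1^{-1}\|=O(1)$, $\|\xi\|=O(\sqrt n)$ and $\Ex\|\Sigma_1^{-1}V\|^2=O(n)$. We may therefore take $\xi'=\xi$. Twice the left side is then
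\begin{equation}
\log\frac{\det\Sigma_1}{\det\Sigma_0}+\xi^T\Sigma_1^{-1}\xi+V^T(\Sigma_1^{-1}-\Sigma_0^{-1})V+2V^T\Sigma_1^{-1}\xi.\label{eq:four}
\end{equation}
We apply Theorem~\ref{thm:sz} with the constant sequence $\Delta=\log\sigma_n$, for which $\epsilon_n=0$.

The first term is $2nC(\kappa)+o(n)$, by (\ref{eq:sz}).

For the second term, write $\xi=\mathsf HX$, where $\mathsf H$ consists of $n$ rows of the convolution matrix of $H$. Then $\Sigma_1\succeq\theta T(|H|^2)=\theta\mathsf H\mathsf H^T$. Hence $\mathsf H^T\Sigma_1^{-1}\mathsf H\preceq\theta^{-1}I$, and the term is at most $n\kappa/\theta+o(n)$.

The third term has variance at most $2n$, because $\Sigma_1\succeq\Sigma_0$. By (\ref{eq:sz}) its mean is
\[
-\tr\big(\Sigma_1^{-1}T(|H|^2S)\big)=-n\int\frac{|H|^2S}{f_1}\rho\,dm+o(n)=-\frac{n\kappa}\theta+o(n).
\]

It remains to show that the fourth term, through which feedback could act, is $o_P(n)$. Let $L$ be the lower triangular matrix whose row $t$ lists the coefficients of the orthonormal polynomial $\pi_t$ of degree $t$ for $f\,dm+\sigma_n^2d\mu$. Then $L^TL=\Sigma_0^{-1}$, so $\|L\|=O(1)$. The innovations $e=LV$ are IID $N(0,1)$ and generate the same filtration as $V$. Put $\Psi=(L\Sigma_1L^T)^{-1}$. Then $\|\Psi\|\le1$ and
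\[
V^T\Sigma_1^{-1}\xi=e^T\Psi L\xi .
\]
Let $B$ be the strictly upper triangular part of $\Psi L$. We show that $\hs B=o(\sqrt n)$.

(i) {\it $\Psi$ is nearly banded.} In the basis $(\pi_t)$, $\Psi^{-1}$ is the matrix of $[\varphi]$, where $\varphi=f_1/f$ on $\T$ and $\varphi=1$ on $K$. Let $\Phi$ be the matrix of $[1/\varphi]$. Theorem~\ref{thm:sz}(a) gives $\hs{\Psi^{-1}\Phi-I}=O(1)$, and hence $\hs{\Phi-\Psi}=O(1)$. It also gives $\sum_{t<k\le u}\Phi_{tu}^2=O(1)$, uniformly in $k$. Summing over $k$ yields $\sum_{t<u}(u-t)\Phi_{tu}^2=O(n)$. Thus the entries of $\Psi$ with $u-t>\ell$ form a matrix of Hilbert--Schmidt norm $O(1+\sqrt{n/\ell})$.

(ii) {\it $L$ is small near its diagonal.} Fix $\eta>0$, and let $n\to\infty$ with $\eta n\le u<n$. The reversed polynomials $\pi_u^*(z)=z^u\pi_u(1/z)$ are bounded in $L^2(m)$, so they form a normal family in the open unit disc. Also,
\[
\int_K|\pi_u^*(1/z)|^2d\mu\le\sigma_n^{-2}\big(\min_K|z|\big)^{-2u}\to0 .
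\]
Every locally uniform limit therefore vanishes on an arc, and so vanishes identically. The coefficient of $z^j$ in $\pi_u^*$ is $L_{u,u-j}$. Hence, for fixed $j$, $L_{u,u-j}\to0$ uniformly over $u\ge\eta n$. Since $\eta$ is arbitrary, $\sum_uL_{u,u-j}^2=o(n)$.

For $s>t$ we have $B_{ts}=\sum_{u\ge s}\Psi_{tu}L_{us}$. By (i), the terms with $u-t>\ell$ contribute $O(1+\sqrt{n/\ell})$ to $\hs B$. The other terms have $t<s\le u\le t+\ell$, and by (ii) they contribute $o(\sqrt n)$ for fixed $\ell$. Letting $\ell\to\infty$ gives $\hs B=o(\sqrt n)$.

It follows that $|e^TB\xi|\le\|B^Te\|\,\|\xi\|=o_P(n)$. The matrix $\Psi L-B$ is lower triangular, so coordinate $t$ of $(\Psi L-B)\xi$ is a function of $(M,e_0,\dots,e_{t-1})$. Thus $e^T(\Psi L-B)\xi$ is a sum of martingale differences, with second moment
\[
\Ex\|(\Psi L-B)\xi\|^2\le\big(O(1)+\hs B\big)^2O(n)=o(n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and \ref{thm:gauss}]
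Suppose that $R>C(\kappa)$ is achievable with feedback. Choose $\kappa'>\kappa$ with $R>C(\kappa')$. Modify the encoder so that it falls silent as soon as its energy would exceed $n\kappa'$. By Markov's inequality, the modified code decodes correctly with probability at least
\begin{equation}
1-\kappa/\kappa'-o(1).\label{eq:markov}
\end{equation}
For (\ref{eq:drift}) this holds uniformly over $\delta\in\mathcal D(E,\varepsilon)$.

Suppose that the noise vector has a density $p$. Given the message, the map from noise to output is a triangular shear, so the conditional density of the output at $Y$ is $p(V)$. For any probability density $q$ and any $\eta>0$, the argument of \cite{vh} gives
\begin{equation}
\Pb(\text{correct decoding})\le\Pb\Big(\log\frac{p(V)}{q(Y)}>\log|\mathcal M_n|-n\eta\Big)+e^{-n\eta}.\label{eq:vh}
\end{equation}
Indeed, outside the event on the right the conditional density is at most $|\mathcal M_n|e^{-n\eta}q$, and the decoding regions are disjoint.

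For (\ref{eq:gauss}), take $q=\gamma_1$ and apply Lemma~\ref{lem:conv} at power $\kappa'$. For small $\eta$ the right side of (\ref{eq:vh}) tends to zero, which contradicts (\ref{eq:markov}). For (\ref{eq:drift}) we reach the same contradiction in three steps.

{\it A random drift.} Let $\zeta$ be a standard Gaussian vector in the real span of $1,z,\dots,z^{n'-1}$ in $L^2(E,m)$. The inner product is real on this span, because $E$ is symmetric. Define
\[
\delta_{n_1+1+j}=e^{-\sqrt n}\int_E\zeta\,\bar z^{\,j}\,dm,\qquad j\in\mathbb Z .
\]
This sequence is real, has spectrum in $E$, and is bounded by $e^{-\sqrt n}\|\zeta\|$. Hence $\delta\in\mathcal D(E,ne^{-\sqrt n})$ with probability tending to one, and (\ref{eq:markov}) holds for the random drift. Its samples with $0\le j<n'$ are Gaussian with covariance $e^{-2\sqrt n}T(1_E)$.

{\it A nearby noise law.} Let $\mathcal B$ be the set of numbers $\pm(1+n^{-9})^k$, $k\in\mathbb Z$, with modulus in $[n^{10},e^{\sqrt n}]$. Then $|\mathcal B|=O(n^{10})$. Let $b\in\mathcal B$ be a point nearest to $V_{n_1}$, and for $t=n_1+1+j$ put
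\[
b_t=c^jb,\qquad r_t=V_{t-1}/b_t .
\]
Define a reference law by
\[
V_t=cV_{t-1}+W_t\ \ (t\le n_1),\qquad V_t=(c+\delta_t)V_{t-1}+r_tW_t\ \ (t>n_1).
\]
Fix a drift bounded by $ne^{-\sqrt n}$. Under the true law, $r_{t+1}=(1+\delta_t/c)r_t+W_t/b_{t+1}$. On $\mathcal E_n$ we therefore have, for large $n$,
\begin{equation}
|V_t|\le e^{\sqrt n}\ \ (t\le n_1),\qquad r_t=1+O(n^{-9})\ \ (n_1<t\le n+1).\label{eq:r}
\end{equation}
For $t\le n_1$ the two conditional laws of $V_t$ differ in mean by $\delta_tV_{t-1}$. By (\ref{eq:size}), this is smaller than any power of $1/n$ on $\mathcal E_n$. For $t>n_1$ they differ only in standard deviation, by the factor $|r_t|$. Hence the log-likelihood ratio of the two laws is $o(1)$ on $\mathcal E_n$, and their total variation distance tends to zero, uniformly over such drifts.

The noise does not depend on the input. Thus (\ref{eq:markov}) also holds under the reference law with the random drift, and so does (\ref{eq:r}) with probability tending to one. From now on we use this law, and call its density $p$. Under it,
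\[
\widetilde V_j\triangleq b_t\Big(\frac{V_t}{V_{t-1}}-c\Big)=W_t+b\,c^j\delta_t .
\]
Given $V^{n_1}$, by (\ref{eq:G}), the vector $\widetilde V$ is exactly Gaussian with covariance $I+\sigma^2G$, where $\sigma=|b|e^{-\sqrt n}$. Note that $|\log\sigma|\le\sqrt n$.

{\it The output density $q$.} Under $q$, let $Y_1,\dots,Y_{n_1}$ be IID $N(0,e^{2\sqrt n})$. Then draw $b$ uniformly from $\mathcal B$, and generate the remaining outputs so that the vector
\[
\widetilde Y_j\triangleq b_t\Big(\frac{Y_t}{Y_{t-1}}-c\Big)
\]
has the density $\gamma_1$ for the corresponding $\sigma$ and for power $\kappa'$. Bound $q$ from below by its term with the true $b$. Since $X_t=O(\sqrt n)$, on the event (\ref{eq:r}) we obtain
\[
\log\frac{p(V)}{q(Y)}\le O(n_1\sqrt n)+\log|\mathcal B|+\sum_{t>n_1}\log\Big|\frac{Y_{t-1}}{V_{t-1}}\Big|+\log\frac{\gamma_0(\widetilde V)}{\gamma_1(\widetilde Y)} .
\]
The sum accounts for the two Jacobians. The first three terms are $o(n)$. On the same event,
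\[
\widetilde Y_j-\widetilde V_j=\frac{b_t}{Y_{t-1}}\Big(X_t-\frac{V_t}{V_{t-1}}X_{t-1}\Big)=X_t-cX_{t-1}+O(n^{-8}).
\]
Given $V^{n_1}$, the input $X_t$ is a function of $(M,\widetilde V_0,\dots,\widetilde V_{j-1})$, so Lemma~\ref{lem:conv} applies conditionally. The lemma holds for arbitrary sequences of codes and of $\sigma_n$, and hence it holds uniformly in the conditioning value. Therefore $\log(p(V)/q(Y))\le nC(\kappa')+o_P(n)$, and (\ref{eq:vh}) again contradicts (\ref{eq:markov}).
\end{proof}

\subsection{Achievable Rates Without Feedback}

Let $N$ be a zero mean Gaussian vector with covariance $T(f)$. In this subsection $HX$ denotes the first $n$ samples of the filtered codeword.

\begin{lemma}\label{lem:dir}
For every $R<C(\kappa)$ there is $\eta>0$ with the following property. Let $\mathcal A_n$ be finite sets of real $n\times n$ matrices such that, for large $n$,
\[
\log|\mathcal A_n|\le\eta^2n,\qquad\|A\|\le1\ \text{ and }\ \hs{A-P^0}\le\eta\sqrt n\quad\text{for all }A\in\mathcal A_n .
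\]
Then there are codebooks of rate $R$, with $\|X\|^2\le n\kappa$ for every codeword, and decoders for which the following event has probability tending to one. For every $A\in\mathcal A_n$, the message is decoded correctly from every vector $y$ with $\|y-A(HX+N)\|\le\eta\sqrt n$.
\end{lemma}

\begin{proof}
Choose $\kappa'<\kappa$ and $R'$ with $R<R'<C(\kappa')$. Let $S$ and $f_1$ be as in (\ref{eq:wf}) at power $\kappa'$. Let $Q$ be the spectral projection of $P^0$ onto the eigenvalues in $[1/2,1]$. By Theorem~\ref{thm:tf}(c), $\hs{Q-P^0}=O(1)$. Draw the codewords independently from $N(0,QT(S)Q)$. By (\ref{eq:sz}), $\|X\|^2=n\kappa'+o_P(n)$.

Consider the ideal output $Y^\circ=Q(HX+N)$, which takes values in the range of $Q$. Up to errors $o(\sqrt n)$ in Hilbert--Schmidt norm, $Q$ commutes with $T(v)$, and $T(v)T(w)=T(vw)$, for continuous $v$ and $w$. All these matrices have bounded norm. Hence, by (\ref{eq:sz}),
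\[
\frac1n\tr\big((\mathrm{Cov}\,Y^\circ)^k\big)\to\int f_1^k\rho\,dm,\qquad\frac1n\tr\big((\mathrm{Cov}\,QN)^k\big)\to\int f^k\rho\,dm,\qquad k\ge0,
\]
where the traces are taken on the range of $Q$. On this range both covariances have their eigenvalues in a fixed compact subset of $(0,\infty)$. Approximating the logarithm by polynomials gives $I(X;Y^\circ)=nC(\kappa')+o(n)$. The information density $\imath(x,y)$ of the pair $(X,Y^\circ)$ is a constant plus a quadratic form of bounded norm. Thus $\imath(X,Y^\circ)=nC(\kappa')+o_P(n)$.

The vector $HX+N$ is Gaussian with bounded covariance. By Gaussian concentration and a union bound over $\mathcal A_n$, with probability tending to one,
\[
\max_{A\in\mathcal A_n}\|(A-Q)(HX+N)\|=O(\eta\sqrt n),\qquad\|Y^\circ\|=O(\sqrt n).
\]
The constants do not depend on $\eta\le1$. For every $y$ as in the statement we then have $\|Qy-Y^\circ\|=O(\eta\sqrt n)$. Consequently, for a constant $\alpha$,
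\[
|\imath(x,Qy)-\imath(x,Y^\circ)|\le\alpha\eta n\qquad\text{whenever }\|x\|^2\le n\kappa .
\]

The decoder looks for a unique codeword $x$ with $\|x\|^2\le n\kappa$ and $\imath(x,Qy)\ge nR'$. Choose $\eta$ with $\alpha\eta<\min\{R'-R,\,C(\kappa')-R'\}$. With probability tending to one, the transmitted codeword passes this test for all such $y$. Another codeword $x$ can pass for some $y$ only if $\imath(x,Y^\circ)\ge n(R'-\alpha\eta)$. Since $x$ is independent of $Y^\circ$, we have $\Ex e^{\imath(x,Y^\circ)}=1$, so this event has probability at most $e^{-n(R'-\alpha\eta)}$. A union bound over the codewords shows that the failure probability tends to zero.

Finally, fix a codebook that does at least as well as the average. For a message whose codeword has energy above $n\kappa$, send zero. Such messages have already been counted as failures.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
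Write $V=N+N'$, where $N'$ is independent of $N$ and has covariance $G$. By Theorem~\ref{thm:tf}(c),
\[
\Ex\|P^0N'\|^2=\tr\big(P^0-(P^0)^2\big)=O(1).
\]
Apply Lemma~\ref{lem:dir} with $\mathcal A_n=\{P^0\}$ and $y=P^0Y$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $R<C(\kappa)$ and take $\eta$ from Lemma~\ref{lem:dir}. Let $\varepsilon\le\min\{1,(|c|-1)/2\}$. The encoder is silent up to time $n_1$, and then sends a codeword of length $n'$ and energy at most $n'\kappa$. The channel equations give the exact identity
\begin{equation}
Y_t-cY_{t-1}=\delta_tY_{t-1}+X_t-(c+\delta_t)X_{t-1}+W_t.\label{eq:exact}
\end{equation}
We work on $\mathcal E_n$. By (\ref{eq:size}), $Y_t/Y_{t-1}=c+\delta_t+O(n^{-9})$ for $t>n_1$. For large $n$ the decoder can therefore write
\[
Y_{t-1}=\pm c^je^{\Gamma_j},\qquad0\le\Gamma_0\le\sqrt n,\qquad|\Gamma_{j+1}-\Gamma_j|\le2\varepsilon,
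\]
with one sign for all $0\le j<n'$. Extend $\Gamma$ to $\mathbb Z$ by constants.

Let $\ell=\lceil\varepsilon^{-1/2}\rceil$. At each multiple $j$ of $\ell$, round $\Gamma_j$ to a nearest multiple of $\varepsilon\ell$. Let $\Delta$ be the linear interpolation of the rounded values. Then
\[
|\Delta_{j+1}-\Delta_j|\le3\varepsilon,\qquad|\Delta_j-\Gamma_j|=O(\sqrt\varepsilon).
\]
Each increment between consecutive nodes takes one of seven values. Hence $\Delta$ belongs to a fixed set of at most $e^{O(\sqrt\varepsilon)n}$ sequences. Let $\mathcal A_{n'}$ consist of the corresponding matrices
\[
A=P^{\Delta+\log\Lambda_{n'}}=(I+G')^{-1},\qquad G'=\Lambda_{n'}^2e^\Delta Ge^\Delta .
\]
By Remark~\ref{rem:unif}, this family satisfies the hypotheses of Lemma~\ref{lem:dir} when $\varepsilon$ is small. We use the code given by that lemma, with $N=(W_t)_{t>n_1}$.

The decoder forms $\widehat Y_j=e^{\Delta_j-\Gamma_j}(Y_t-cY_{t-1})$. By (\ref{eq:exact}),
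\[
\widehat Y=v+HX+N+v',\qquad v_j=\pm c^je^{\Delta_j}\delta_t,\qquad\|v'\|=O(\sqrt{\varepsilon n}).
\]
Lemma~\ref{lem:pot}(c) and (\ref{eq:G}) give $(x^Tv)^2\le x^TG'x$ for all real $x$, that is, $vv^T\preceq G'$. Hence
\[
\|Av\|^2\le\|AG'A\|\le1/4 .
\]
For small $\varepsilon$ and large $n$, the vector $y=A\widehat Y$ is thus within $\eta\sqrt{n'}$ of $A(HX+N)$. The event in Lemma~\ref{lem:dir} does not involve $\delta$, and $\Pb(\mathcal E_n)\to1$ uniformly in $\delta$. The error probability therefore tends to zero uniformly over $\mathcal D(E,\varepsilon)$. This gives $C^{nfb}_\varepsilon(\kappa)\ge R$ for all small $\varepsilon$.
\end{proof}

\subsection{Degrees of Freedom and the Limit of Strong Instability}

Without drift, $Y_t-cY_{t-1}=X_t-cX_{t-1}+W_t$ is an intersymbol interference channel. Its non-feedback capacity $C^{wf}(\kappa)$ is given by (\ref{eq:C}) with $\rho\equiv1$ \cite{hm}.

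\begin{corollary}\label{cor}
Let $C(\kappa)$ be as in Theorem~\ref{thm:main}, and put $d=\int\rho\,dm\in(0,1)$.\\
(a) $C(\kappa)<C^{wf}(\kappa)$ for every $\kappa>0$.\\
(b) We have $d=1-\log\cp(\T\cup cE)/\log|c|$, and
\begin{equation}
\frac d2\log\Big(1+\frac{(|c|-1)^2\kappa}d\Big)\le C(\kappa)\le\frac d2\log\Big(1+\frac{(|c|+1)^2\kappa}d\Big).\label{eq:bounds}
\end{equation}
(c) For fixed $E$ and $\kappa>0$, $C(\kappa)\to-\log\cp E$ as $|c|\to\infty$. For $E=E_\beta$ the limit is $-\log\sin(\beta/2)$.\\
(d) For fixed $c$ and $E=E_\beta$, $(1-d)\log(1/\beta)\to\log|c|$ as $\beta\to0$.
\end{corollary}

\begin{proof}
(a) Since $0<\rho<1$, we have $\rho\log(1+|H|^2S)<\log(1+|H|^2\rho S)$ wherever $S>0$. The density $\rho S$ is feasible for $C^{wf}(\kappa)$.

(b) From $g(0)=0$ we get $\log\cp F=\int\log|z|\,d\nu=(1-d)\log|c|$. The lower bound in (\ref{eq:bounds}) comes from $S=\kappa/d$, and the upper bound from Jensen's inequality.

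(c) By (b), scaling and Fact 1,
\[
d\log|c|=-\log\cp\big(|c|^{-1}\Dc\cup E\big)\to-\log\cp(\{0\}\cup E)=-\log\cp E .
\]
In particular $d\to0$, so both bounds in (\ref{eq:bounds}) equal $d\log|c|+o(1)$. Finally, $\cp E_\beta=\sin(\beta/2)$ \cite{ransford}.

(d) Let $\nu_K$ be the equilibrium measure of $K=cE_\beta$, and put $u(z)=\int\log|z-w|\,d\nu_K(w)$. Integrating $\log|z-w|$ against $\nu\otimes\nu_K$ in the two possible orders gives
\[
(1-d)\log|c|=(1-d)\log\big(|c|\sin(\beta/2)\big)+\int u\rho\,dm .
\]
As $\beta\to0$, $u(z)\to\log|z-c|$ uniformly on $\T$. The last integral is therefore bounded, which forces $d\to1$. Since $\rho\le1$, it follows that $\rho\to1$ in $L^1(m)$. Hence the integral tends to $\int\log|z-c|\,dm=\log|c|$.
\end{proof}

\begin{remark}
On the channel (\ref{eq:gauss}), consider a stationary Gaussian non-feedback input with Lipschitz spectral density $S$. By (\ref{eq:sz}), its information rate is the integral in (\ref{eq:C}), but its power is $\int S\,dm$. At power $\kappa$ its rate is thus at most $C(\kappa\max\rho)<C(\kappa)$. Such inputs are strictly suboptimal, because they spend power on frequencies at times when the decoder can no longer use them.
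\end{remark}

\section{Discussion of Related Literature and Comparison with the Main Results}\label{sec:lit}

\subsection{Gaussian Channels with Known Noise Law}

Sabag, Kostina and Hassibi \cite{skh} expressed the feedback capacity as a convex program, for known finite-dimensional state space noise that may be unstable. Louka, Kourtellaris and Charalambous \cite{lkc} extended (\ref{eq:ckl}) to first order autoregressive moving average noise. For stationary noise with rational spectrum, Fay and Sabag \cite{fs} proved the assertion of \cite{kim} that the input needs no component independent of the feedback. A gap in its original proof had been pointed out in \cite{do}.

These models have finitely many unstable modes at most, and their pre-log is one. Our noise models are not among them. For $H=1$, the channel (\ref{eq:gauss}) lies in the general framework of \cite{cp}, which bounds the gain from feedback by half a bit. Theorem~\ref{thm:gauss} computes both capacities and shows that the gain is zero.

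The statements in \cite{ckl} that feedback does not increase capacity concern a restricted class of time-invariant strategies. Our converse places no restriction on the strategy.

\subsection{Uncertain and Time-Varying Channels}

Compound Gaussian channels were studied by Root and Varaiya \cite{rv}. Loyka and Charalambous \cite{lc} studied the effect of feedback on compound channels with additive noise over finite alphabets.

For noncoherent stationary fading under a peak power constraint, Lapidoth \cite{lapidoth} showed that the pre-log is the Lebesgue measure of the set where the fading spectrum vanishes. A band $E_\beta$ then costs $\beta/\pi$. By Corollary~\ref{cor}(d), the same band acting on an unstable pole costs the much larger order $1/\log(1/\beta)$.

The constant $\sin(\beta/2)$ is also the geometric rate of decay of the finite-past prediction error of band-limited processes. This was found by Rosenblatt \cite{rosenblatt}; see \cite{bgt} for its relation to logarithmic capacity. Corollary~\ref{cor}(c) gives that constant a coding interpretation.

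\subsection{Origin of the Mathematical Tools}

For $\Delta=0$, the convergence to $\nu$ in Theorem~\ref{thm:sz}(b) is a known property of Christoffel functions; see Bloom and Levenberg \cite{bl}. Part (c) is the classical relation between Gram determinants and logarithmic capacity. The rank one argument behind part (a) is familiar from \cite{simon,hardy}. The comparison of polynomial norms on two sets is studied in \cite{psy}. The derivative of $\cp$ used in Appendix~\ref{app:tf} is a case of Hadamard's variational formula.

The additional ingredients needed here are the stability under irregular weights $e^\Delta$, the localization in Theorem~\ref{thm:tf}, and the control of the feedback term in (\ref{eq:four}).

\section{Conclusion}

We determined the capacity of the AGN channel driven by unstable first order autoregressive noise, in the limit of a small unknown band-limited drift of the pole. It is a water-filling over an equilibrium measure, and it is the same with and without feedback. The drift costs a positive fraction of the degrees of freedom, and the limiting capacity stays bounded as the instability grows.

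For a fixed $\varepsilon>0$ we have not determined the exact capacity, nor whether feedback increases it. Autoregressions of higher order with several drifting coefficients are also left open.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

(a) The function $g$ vanishes on $\Dc$. By reflection, its restriction to the exterior extends harmonically across $\T$. The distributional Laplacian of $g$ is $2\pi\nu$, so $d\nu=\rho\,dm$ on $\T$, with $\rho$ smooth. It is even because $F$ is symmetric.

The function $\log|z|-g$ is harmonic off $F$, including at infinity. It is zero on $\T$ and positive on $K$, and hence positive off $F$. Hopf's boundary lemma, applied to $g$ and to $\log|z|-g$, gives $\rho>0$ and $1-\rho>0$.

(b) Fix $\eta>0$. The set $\{g<\eta\}$ is a neighborhood of $F$. Fact 2 and Cauchy's estimate give $\|p'\|_F=O(e^{\eta n})\|p\|_F$. The maximum of $|p|$ on $F$ is attained on $\T\cup K$. Hence $|p|\ge\|p\|_F/2$ on an arc of $\T\cup K$ whose length is at least a constant times $e^{-\eta n}$. Since $\eta$ is arbitrary, (b) follows. The same argument gives $\|p\|_E\le e^{o(n)}\|p\|_{L^2(E,m)}$.

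(c) Let $g_E$ be the Green function of $E$. Choose a smooth function $\chi$ on $\T$ that equals one near $E$ and is supported in $\{g_E<\eta\}$. Since $\delta$ has spectrum in $E$, the sum $\sum_tp_t\delta_t$ does not change when the $p_t$ are replaced by the Fourier coefficients of $\chi p$. The sum of the absolute values of these coefficients is $O(\|\chi p\|_{C^1})$. By Fact 2 and Cauchy's estimate, this is $O(e^{\eta n})\|p\|_E$. Now use the last inequality in (b), and let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:sz}}\label{app:sz}

Define an operator $Z$ on $L^2(f\,dm+d\mu)$ as follows. On $K$ it is multiplication by $z$. On $\T$ it maps $z^t$ to $e^{\Delta_t-\Delta_{t+1}}z^{t+1}$, for every $t\in\mathbb Z$. Since $f$ is bounded above and below,
\[
ZJp=J(zp),\qquad\|Z-z\|=O(\epsilon_n).
\]
Admissibility gives $\max_{0\le t\le n}|\Delta_t|=o(n)$. Together with Lemma~\ref{lem:pot}(b), this yields
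\begin{equation}
e^{-o(n)}\|p\|_F\le\|Jp\|\le e^{o(n)}\|p\|_F,\qquad\deg p\le n.\label{eq:equiv}
\end{equation}

(a) The commutator $\varphi\Pi_k-\Pi_k\varphi$ has the integral kernel $(\varphi(z)-\varphi(w))\Pi_k(z,w)$. Its Hilbert--Schmidt norm is therefore at most the Lipschitz constant of $\varphi$ times $\hs{z\Pi_k-\Pi_kz}$. Multiplication by $z$ is normal, so
\[
\hs{z\Pi_k-\Pi_kz}^2=2\tr(\Pi_k|z|^2)-2\hs{\Pi_kz\Pi_k}^2=2\hs{(I-\Pi_k)z\Pi_k}^2 .
\]
The operator $(I-\Pi_k)Z\Pi_k$ has bounded norm. It has rank at most one, because it annihilates $Jp$ when $\deg p<k-1$. Also $\hs{(Z-z)\Pi_k}=O(\epsilon_n\sqrt k)$. This proves (a).

(b) Define probability measures $\nu_n$ on $\T\cup K$ by $\int\varphi\,d\nu_n=n^{-1}\tr[\varphi]$. By (a), $\hs{[\varphi]^k-[\varphi^k]}=o(\sqrt n)$ for each $k$. Polynomial approximation of $u$ then gives
\begin{equation}
\frac1n\tr u([\varphi])=\int u(\varphi)\,d\nu_n+o(1).\label{eq:func}
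\end{equation}
It remains to show that $\nu_n\to\nu$.

Fix $a\in\mathbb C$ of large modulus. Since $\|Z-z\|\to0$, the quadratic forms $\|(Z-a)h\|^2$ and $\|(z-a)h\|^2$ agree up to a factor $1+o(1)$. Let $D(\cdot)$ denote the Gram determinant of a list of polynomials, for the norm $\|Jp\|$. Applying (\ref{eq:func}) with $\varphi=|z-a|^2$ and $u=\log$ gives
\begin{equation}
\frac1n\log\frac{D\big((z-a)z^t:0\le t<n\big)}{D\big(z^t:0\le t<n\big)}=2\int\log|z-a|\,d\nu_n+o(1).\label{eq:ratio}
\end{equation}
Append $1$ to the list in the numerator, and $z^n$ to the list in the denominator. Both extended lists arise from $1,z,\dots,z^n$ by changes of basis of determinant $\pm1$, so their Gram determinants are equal. Appending a vector multiplies a Gram determinant by its squared distance from the span of the others. The two spans are the hyperplanes $\{p(a)=0\}$ and $\{p_n=0\}$ in the space of polynomials of degree at most $n$. Hence the ratio in (\ref{eq:ratio}) equals
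\[
\Big(\max_{\deg p\le n}\frac{|p(a)|}{\|Jp\|}\Big)^2\Big(\max_{\deg p\le n}\frac{|p_n|}{\|Jp\|}\Big)^{-2}.
\]
By (\ref{eq:equiv}) and Fact 2,
\[
\int\log|z-a|\,d\nu_n\to g(a)+\log\cp F=\int\log|z-a|\,d\nu .
\]
Expanding in powers of $1/a$ shows that every weak limit of $\nu_n$ has the same moments $\int z^k$ as $\nu$. By Fact 3, $\nu_n\to\nu$.

For the first limit in (\ref{eq:sz}), take $\varphi=v/f$ on $\T$ and $\varphi=0$ on $K$, treating real and imaginary parts separately. For the second, take $\varphi=f_1/f$ on $\T$, $\varphi=1$ on $K$, and $u=\log$.

(c) Up to a factor $e^{o(n^2)}$, the determinant is the product over $k<n$ of the minimum of $\|Jp\|^2$ over monic $p$ of degree $k$. By (\ref{eq:equiv}) and Fact 2, this minimum is $(\cp F)^{2k}e^{o(n)}$, uniformly in $k<n$. \qed

\subsection{Proof of Theorem~\ref{thm:tf}}\label{app:tf}

(a) Write $P=P^\Delta$, extended by zero to all integer indices. Put $\ell=\lfloor\sqrt n\rfloor$. For $\tau\in[0,1]$ and $z\in\T$, let $h$ be the unit vector with entries $\ell^{-1/2}z^t$ for $\lfloor n\tau\rfloor\le t<\lfloor n\tau\rfloor+\ell$, and zero elsewhere. Define $w_n(\tau,z)=h^*Ph$. Then $0\le w_n\le1$, and
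\[
\iint\phi(\tau)z^{-k}w_n\,d\tau\,dm=\frac1n\sum_t\phi(t/n)P_{t,t+k}+o(1).
\]
Let $w$ be a weak-$*$ limit point of $w_n$ in $L^\infty$. We must show that $w$ is the indicator function $\chi$ of $\{\tau<\rho(z)\}$. By (\ref{eq:sz}),
\begin{equation}
\int_0^1w(\tau,z)\,d\tau=\rho(z)\quad\text{for almost every }z.\label{eq:marg}
\end{equation}

Next we bound the first moment of $w$ in time. Let $\Delta^s_t=\Delta_t+st$, and put $\psi_n(s)=\log\det\Sigma(1,\Delta^s)$. Expansion in principal minors writes the determinant as a sum of exponentials in $s$ with nonnegative coefficients. Hence $\psi_n$ is convex. Differentiation gives $\psi_n'(0)=2\sum_{0\le t<n}t(1-P_{tt})$. Along the chosen subsequence, therefore,
\[
n^{-2}\psi_n'(0)\to1-2\iint\tau w\,d\tau\,dm .
\]
For small $s>0$ let $F_s=e^s\Dc\cup K$, with equilibrium measure $\nu^s$. Theorem~\ref{thm:sz}(c), applied to $K$ and to $e^{-s}K$, gives
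\[
n^{-2}\big(\psi_n(0)-\psi_n(-s)\big)\to\log\cp F-\log\cp(\Dc\cup e^{-s}K)=s-\log\frac{\cp F_s}{\cp F} .
\]
Since $F\subset F_s$, integrating $\log|z-z'|$ against $\nu\otimes\nu^s$ in the two possible orders gives
\[
\log\frac{\cp F_s}{\cp F}=\int g\,d\nu^s=s\int\rho^2dm+o(s).
\]
The last step uses $g=0$ on $K$, the expansion $g(e^sz)=s\rho(z)+O(s^2)$ for $z\in\T$, and the weak convergence $\nu^s\to\nu$. By convexity, $s\psi_n'(0)\ge\psi_n(0)-\psi_n(-s)$. Letting $n\to\infty$ and then $s\to0$, we obtain
\[
\iint\tau w\,d\tau\,dm\le\frac12\int\rho^2dm .
\]
On the other hand, $0\le w\le1$ and (\ref{eq:marg}) imply $\int\tau w\,d\tau\ge\rho(z)^2/2$, with equality only if $w(\cdot,z)$ is the indicator function of $[0,\rho(z)]$. Hence $w=\chi$ almost everywhere.

(b) Given $\eta>0$, choose a finite sum $b(\tau,z)=\sum_k\phi_k(\tau)z^k$, with real continuous $\phi_k$, such that $\|b-\chi\|_{L^2}\le\eta$. This is possible because $\rho$ is even. Define the banded $n\times n$ matrix $B$ by $B_{t,t+k}=\phi_k(t/n)$. Using $\tr P^2\le\tr P$, part (a), and $\chi^2=\chi$,
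\[
\limsup_n\frac1n\hs{P-B}^2\le\iint\big(\chi-2\chi\,\mathrm{Re}\,b+|b|^2\big)\,d\tau\,dm=\|\chi-b\|_{L^2}^2\le\eta^2 .
\]
The same $B$ serves for $P^\Delta$ and for $P^0$. This proves (b).

(c) Take $f=1$ and $\Delta=0$. Then $P^0$ has the same eigenvalues as $[1_\T]$. The function $1_\T$ is Lipschitz on $\T\cup K$, so Theorem~\ref{thm:sz}(a) gives
\[
\tr\big(P^0-(P^0)^2\big)=\hs{(I-\Pi_n)1_\T\Pi_n}^2=O(1).
\]
By continuity of the $\phi_k$, the matrix $B$ commutes with each $T(z^j)$ up to $o(\sqrt n)$ in Hilbert--Schmidt norm. By the approximation in (b), so does $P^0$. Uniform approximation of $v$ by trigonometric polynomials completes the proof. \qed

\end{document}
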